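# Online Learning in Markov Decision Processes from Local Observations of a Swarm, without Planning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The state distribution of a swarm carries information about the policy that the swarm follows. This paper shows that, in a finite Markov Decision Process (MDP), this information can replace dynamic programming, even when it is available only locally. We consider a learning agent that sees the density of the swarm at the states adjacent to its own, and sees neither actions nor trajectories. The agent keeps a randomized visit counter for each state and takes the action that looks best one step ahead. We prove that it performs at least as well as the observed agents, even when the transition probabilities are unknown. Against a swarm at equilibrium, the regret after $T$ steps is $\tilde O(\sqrt{dT/\gamma})$, where $d$ is the number of possible transitions and $\gamma$ is the spectral gap of the hidden policy. That policy need not be reversible, and no other policy needs to mix. On networks of bounded degree the bound is optimal up to logarithms, even among learners with global observations and unlimited computation. The proof compares the trajectory of the agent with its time reversal.

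## I. INTRODUCTION

Sequential decisions are difficult because an action affects costs that are paid much later. Methods for MDPs usually handle this by planning: they propagate values between states, or solve an equivalent linear program [1]. An agent that joins a swarm has another source of information, since the other agents have already chosen a policy and their positions reflect it. It is natural to ask how much of the planning these positions make unnecessary.

El Chamie, Açıkmeşe and Mesbahi [2] showed that an agent observing the state probability distribution (pd) of other agents can match their average cost by online gradient descent. Their learner knows the transition model, observes the whole pd, and updates its decisions at every state at every step. Their analysis requires every policy to be contracting. They asked for a distributed algorithm that sees only the density at neighboring states, and expected its performance to depend on the connectivity of the network.

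We answer this question with a rule that does no planning. In its simplest form, an agent at state $i$ takes an action minimizing

$$
\sum_j G(j|i,a)\sqrt{N(j)/m(j)} . \tag{1}
$$

Here $G$ is the transition kernel, $m(j)$ is the observed density, and $N(j)$ counts the agent's own visits to $j$, each with an independent exponential weight. If $m$ is the stationary pd of any irreducible policy, the visit frequencies under (1) converge to $m$ at rate $\tilde O(T^{-1/2})$. Adding the immediate cost to the rule gives $\tilde O(\sqrt T)$ regret for costs that depend on the action. Replacing $G$ by local confidence sets removes the need to know it. On networks of bounded degree, the resulting regret is minimax optimal up to logarithms.

Reinforcement learning achieves $\tilde O(\sqrt T)$ regret without a swarm, by repeatedly computing optimistic value functions [3], [4]. Our claim concerns how little computation suffices once the swarm is visible. Algorithms that optimize a function of the visit frequencies likewise solve a sequence of planning problems [5]–[7]. For smooth objectives and unknown transitions, Cheung [6] obtains an optimality gap of $\tilde O(T^{-1/2})$. Applied to the squared distance from a target, this gives distance $\tilde O(T^{-1/4})$. For targets produced by an irreducible policy, our rule gives $\tilde O(T^{-1/2})$. Sun et al. [8] reduce imitation from state observations to one-step problems, but use a finite horizon, resets, and observations indexed by time.

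The Metropolis–Hastings rule [9] also reaches a target from local density ratios, but it needs reversible moves and the ability to reject a move. An MDP may offer neither. Self-repellent samplers [10], [11] start from a known chain that already has the target as its stationary pd, whereas here that chain is hidden. Rule (1) is a weighted, randomized form of node counting [12], and its version with costs resembles drift-plus-penalty control [13]. Our analysis borrows the envelope argument for best-response dynamics [14] and the path comparison behind fluctuation theorems [15]. Exponential holding times are also what give self-repelling walks explicit invariant measures [16], [17]. To our knowledge, no comparable guarantee was known for a one-step counting rule in general MDPs.

Section II sets up the model, and Section III describes what the learner reads from the swarm. Section IV states the algorithm and the results. Section V proves the upper bounds, and Section VI gives an example that proves the lower bound. Section VII concludes.

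## II. PROBLEM FORMULATION

### A. MDP with Average Expected Cost

We use the following notation.

- The states are $S=\{1,\dots,n\}$ with $n\ge2$, and the actions are $\{1,\dots,p\}$. The learner's state and action at time $t$ are $X_t$ and $A_t$. The pd $x_1$ of $X_1$ is arbitrary.
- The cost $C(i,a)$ lies in $[0,1]$, and $G(j|i,a)$ is the probability of moving from $i$ to $j$ under action $a$.
- The network is given by known sets $S(i,a)$ containing the support of $G(\cdot|i,a)$. The *neighbors* of $i$ are the states in $\bigcup_aS(i,a)$. We put $d=\sum_{i,a}|S(i,a)|$.
- The observed agents use a hidden stationary decision matrix $\bar Q$. Its transition matrix and cost vector are
$$\bar P(i,j)=\sum_a\bar Q(i,a)G(j|i,a),\qquad \bar c(i)=\sum_a\bar Q(i,a)C(i,a).$$
Their state pd is a row vector satisfying $\tilde x_{t+1}=\tilde x_t\bar P$.
- For a nonnegative vector $N$, the sum of its entries is $|N|$. The $i$-th unit vector is $e_i$.

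Only the observed policy is subject to an ergodicity assumption.

**Assumption 1.** The matrix $\bar P$ has a single recurrent class.

Then $\bar P$ has a unique stationary pd $x$ and average cost $\bar v=x\cdot\bar c$. The equation $\bar c-\bar v\mathbf 1=h-\bar Ph$ has a solution [1], and we put $H=\max h-\min h$. If $\bar P$ is irreducible, its *spectral gap* $\gamma\in(0,2]$ is the largest constant such that

$$
\gamma\sum_{i,j}x(i)x(j)(f_i-f_j)^2\le\sum_{i,j}x(i)\bar P(i,j)(f_i-f_j)^2\quad\text{for all }f\in\mathbb R^n. \tag{2}
$$

This definition requires neither reversibility nor aperiodicity.

### B. Observing the Density at Neighboring States

The learner may store data for each state, either in its own memory or at the state itself. At time $t$ it accesses these data, and the density of the swarm, only at $X_t$ and its neighbors. It knows the costs $C(X_t,\cdot)$. We treat the *known case*, in which it also knows the rows $G(\cdot|X_t,a)$, and the *unknown case*, in which it does not.

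**Problem Formulation.** Using only this information, along one trajectory without resets, keep the regret

$$R_T=\mathbb E\sum_{t=1}^TC(X_t,A_t)-T\bar v$$

small. A second goal is to keep $\|\nu_T-Tx\|_1$ small, where $\nu_T(i)$ is the number of visits to $i$ up to time $T$. This quantity bounds the regret for all action-independent costs at once, including costs that are never revealed.

## III. OBSERVATIONS IN MULTI-AGENT SYSTEMS

We represent the observed density by a fixed positive vector $m$, called the *reading*. Only ratios of its entries are used, so it need not be normalized. Let $\rho=\max m/\min m$.

For $\varepsilon\in[0,1]$, the reading is *$\varepsilon$-accurate* if some positive vector $y$ satisfies

$$
y\bar P\le(1+\varepsilon^2)\,y,\qquad |\log(m(i)/y(i))|\le\varepsilon\quad\text{for all }i. \tag{3}
$$

It is an *equilibrium reading* if, in addition, $\bar P$ is irreducible and $y$ is a multiple of $x$. We put $\kappa=\min\{2H,\gamma^{-1/2}\}$ for an equilibrium reading, and $\kappa=2H$ otherwise. Three situations are covered.

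*A large swarm at equilibrium.* If $\bar P$ is irreducible, $m=x$ is an equilibrium reading with $\varepsilon=0$.

*A finite swarm.* Let $\bar P$ be irreducible and let $m$ be one head count of $K$ independent agents with pd $x$. By the Chernoff bound, $m$ is an $\varepsilon$-accurate equilibrium reading with probability at least $1-2n\exp(-\varepsilon^2K\min_ix(i)/12)$.

*A swarm away from equilibrium.* Suppose that every state has positive density at some time, and let $m=\sum_{s\le\tau}\tilde x_s$. Then $m\bar P\le m+\tilde x_{\tau+1}$. At a recurrent state, $m(i)/\tau\to x(i)>0$. At a transient state, $m(i)$ is eventually bounded below and $\tilde x_{\tau+1}(i)$ decays geometrically. Hence, for large $\tau$, (3) holds with

$$y=m,\qquad \varepsilon^2=O(1/\tau),\qquad\rho=O(\tau). \tag{4}$$

## IV. MAIN RESULTS

Fix a weight $\eta\ge0$. Given a positive vector $N$ of counters, we assign to an action $a$ at state $i$, and to a pd $g$ for the next state, the loss

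$$
w(i,a,g;N)=\eta\,C(i,a)+2\sum_jg(j)\sqrt{\frac{N(j)/m(j)}{N(i)/m(i)}}. \tag{5}
$$

In the unknown case the algorithm also takes a bound $T_0$ on the horizon and sets $\ell=\log(2dT_0^2)$.

---

**Algorithm 1** Learning from Local Densities

1. Initialize the counters $N(i)$ as independent exponential variables of mean one. Let $\mathcal G(i,a)$ be $\{G(\cdot|i,a)\}$ in the known case, and the set of all pd's on $S(i,a)$ in the unknown case.
2. At time $t$, in state $i=X_t$, add to $N(i)$ a new independent exponential variable $\xi_t$ of mean one.
3. Choose $A_t$ and $g_t\in\mathcal G(i,A_t)$ to minimize $w(i,a,g;N)$. Take action $A_t$ and observe $X_{t+1}$.
4. (Unknown case only.) Suppose this was the $k$-th use of $(i,A_t)$, and let $\hat G$ be the empirical pd of the $k$ outcomes. If $k\in\{1,2,4,\dots\}$, intersect $\mathcal G(i,A_t)$ with
$$\Big\{g:\ \big|\sqrt{g(j)}-\sqrt{\hat G(j)}\big|\le\sqrt{\ell/k}\ \text{ for all }j\Big\},$$
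unless the intersection is empty.
5. Repeat from step 2 at time $t+1$.

---

Each $\mathcal G(i,a)$ is a polytope and $w$ is affine in $g$. In step 3 we take the lexicographically first minimizing pair of an action and a vertex. A counter can be initialized when it is first read. Its increments are pure noise, so no value is ever passed from one state to another.

**Theorem 1.** *Suppose that Assumption 1 holds and that $m$ is $\varepsilon$-accurate. Define*

$$
B=\begin{cases}n\log(1+T/n)+\log\rho+13n&\text{in the known case,}\\ c\,d\,\log^2(2dT_0)\log(2dT_0\rho)&\text{in the unknown case, with }T\le T_0,\end{cases}
$$

*where $c$ is a sufficiently large absolute constant. Then Algorithm 1 has the following properties.*

*(a) For every $\eta>0$,*

$$R_T\le2n+\frac{B+8\varepsilon^2T}{\eta}+2\eta\kappa^2T .$$

*(b) If $\eta=0$ and $m$ is an equilibrium reading,*

$$\mathbb E\|\nu_T-Tx\|_1\le7\sqrt{T(B+7\varepsilon^2T)/\gamma}.$$

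For $m=x$, the choice $\eta=\sqrt{\gamma B/T}$ gives

$$R_T\le2n+3\sqrt{BT/\gamma}. \tag{6}$$

The choice $\eta=\sqrt{B/T}$ needs no knowledge of $\gamma$ and has the same dependence on $T$. We draw two consequences before the proof. The first is an analogue of the Metropolis rule for arbitrary controlled dynamics.

**Corollary 1.** *In any finite MDP, let $x$ be the stationary pd of some irreducible stationary policy. Under rule (1) with $m$ proportional to $x$, we have $\nu_T/T\to x$ almost surely.*

**Proof.** Rule (1) is the known case with $\eta=0$, and it does not depend on $T$. By (b), $\mathbb E\|\nu_T/T-x\|_1$ is summable along $T=k^3$, which gives almost sure convergence along that sequence. The remaining times follow because $(k+1)^3/k^3\to1$. ∎

The second gives the conclusion of [2] with local observations and unknown transitions.

**Corollary 2.** *Suppose that Assumption 1 holds, that $G$ is unknown, and that one of the following is true.*

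*(i) $\bar P$ is irreducible and aperiodic, and at time $t$ the learner reads $\tilde x_t$ locally.*

*(ii) Every state has positive density at some time, and from time $2^k$ on the learner can read $\sum_{s\le2^k}\tilde x_s$ locally.*

*Then Algorithm 1, restarted at the times $2^k$ as described below, satisfies $R_T\le O(\sqrt T\log^3T)$, with a constant depending on the instance. Its average cost is therefore at most $\bar v$, and it is optimal if the observed policy is.*

**Proof.** In stage $k$, which starts at time $2^k$, use $T_0=2^k$ and $\eta=2^{-k/2}$. Act arbitrarily on a zero reading, which can occur in only finitely many stages.

In case (ii), use the reading (4) with $\tau=2^k$.

In case (i), draw $U$ uniformly from $[0,2^{-k})$ and round every $\log\tilde x_t(j)$ down to the grid $U+2^{-k}\mathbb Z$. The number $\delta_k=\sup_{t\ge2^k,\,j}|\log(\tilde x_t(j)/x(j))|$ is exponentially small in $2^k$. Except with probability $2n2^k\delta_k$, no grid point is within $\delta_k$ of any $\log x(j)$. The rounded readings are then constant during the stage and form a $2^{-k}$-accurate equilibrium reading. The exceptional events add at most $\sum_k 2^k\min\{1,2n2^k\delta_k\}<\infty$ to the regret.

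In both cases, (a) bounds the regret over any initial part of stage $k$ by $O(2^{k/2}k^3)$. Summing over the stages proves the claim. ∎

Global observation and planning cannot substantially improve (6) in the unknown case.

**Theorem 2.** *Let $n=2u^2$ for an integer $u\ge2$, and let $p\ge4$, $0<\gamma\le1/9$ and $T\ge32np/\gamma$. There is a family of MDPs with common costs and a common network, with $|S(i,a)|\le16$, in which the observed policy is optimal, has the uniform stationary pd, and has spectral gap $\gamma$. Every learner started from the uniform pd, even one that knows the family and the entire density, satisfies on some member*

$$R_T\ge\frac1{400}\sqrt{npT/\gamma}.$$

On this family $d\le16np$ and $\rho=1$. Thus (6), with $T_0=T$, matches Theorem 2 up to a factor $O(\log^{3/2}(npT))$.

**Remark:** Some memory is necessary, in contrast with the Metropolis rule. Let states 3 and 4 lead uniformly to $\{1,2\}$. Let state 1 offer a choice between 3 and 4, and let state 2 lead to 3 in one MDP and to 4 in another. The uniform pd is attainable in both MDPs, and the local data at state 1 are identical. However, the two MDPs require opposite choices there.

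## V. PROOF OF MAIN RESULT

The proof follows a potential that adds up the smallest losses at all states, weighted by the counters. Its derivative consists of the cost, a total rate of jumps out of the current state, and a total rate of jumps into it. We show that each of these rates averages at least about one. For the incoming rate this uses time reversal. The hidden policy then supplies an upper bound on the potential.

Write $N_t=N_0+\sum_{s\le t}\xi_se_{X_s}$ for the counters used at time $t$, and $\mathcal G_t$ for the collection of sets used at time $t$. Note that $\mathbb E|N_T|=T+n$.

In the unknown case we analyze a *corrected run*. Whenever step 4 would use a $\hat G$ with $|\sqrt{\hat G(j)}-\sqrt{G(j|i,a)}|>\sqrt{\ell/k}$ for some $j$, this run uses $G(\cdot|i,a)$ in place of $\hat G$. Lemmas 2–7 and Proposition 1 refer to the corrected run.

**Lemma 1.** *The actual and corrected runs agree up to time $T$ with probability at least $1-1/T$. The corrected run has the following properties.*

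1. *$G(\cdot|i,a)\in\mathcal G_t(i,a)$ for all $i,a,t$.*
2. *If time $t$ is the $k$-th use of $(X_t,A_t)$, then $\big(\sqrt{g_t(j)}-\sqrt{G(j|X_t,A_t)}\big)^2\le8\ell/k$ for all $j$.*
3. *The sequence $\omega=(\mathcal G_1,\dots,\mathcal G_T)$ lies in a fixed set $\Omega$ with $\log|\Omega|\le d(1+\log_2T)\log(T+1)$.*

**Proof.** Realize the successive outcomes of each pair $(i,a)$ as an i.i.d. sequence. The binary relative entropy satisfies $\mathrm{kl}(\alpha,\beta)\ge(\sqrt\alpha-\sqrt\beta)^2$. By the Chernoff bound, a given $(i,a,j,k)$ therefore causes a correction with probability at most $2e^{-\ell}$. A union bound gives $2dTe^{-\ell}\le1/T$.

Property 1 holds by construction, so no intersection is empty. Property 2 is trivial for $k=1$. For $k\ge2$, the last update used $k'\ge k/2$ samples, and both square roots lie within $\sqrt{\ell/k'}$ of the same center.

Finally, $\omega$ is determined by the time and the outcome counts of each update. A pair $(i,a)$ has at most $1+\log_2T$ updates. For each there are at most $(T+1)^{|S(i,a)|}$ possibilities, including that it never happens. ∎

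In the known case, property 1 is immediate and $|\Omega|=1$.

Let $a_t(i,N)$ and $g_t(\cdot|i,N)$ be the pair that step 3 would choose at state $i$, with counters $N$ and sets $\mathcal G_t$. Define the potential

$$\Psi_t(N)=\sum_iN(i)\min_{a,\ g\in\mathcal G_t(i,a)}w(i,a,g;N)$$

and the rates

$$
r_t(i,j;N)=g_t(j|i,N)\sqrt{\frac{m(i)N(j)}{m(j)N(i)}},\qquad b_t(i,j;N)=g_t(j|i,N)\sqrt{\frac{m(i)N(i)}{m(j)N(j)}}.
$$

The counter ratios cancel in their product:

$$r_t(i,j;N)\,b_t(i,j;N)=g_t(j|i,N)^2\,m(i)/m(j). \tag{7}$$

We regard the increment $\xi_t$ as being added continuously, and put

$$
I_t^+=\int_0^{\xi_t}\sum_jr_t(X_t,j;N_{t-1}+se_{X_t})\,ds,\qquad I_t^-=\int_0^{\xi_t}\sum_ib_t(i,X_t;N_{t-1}+se_{X_t})\,ds .
$$

For a mean-one exponential variable $\xi$ and a measurable $\psi\ge0$, Fubini's theorem gives

$$\mathbb E\int_0^\xi\psi(s)\,ds=\int_0^\infty e^{-s}\psi(s)\,ds=\mathbb E\,\psi(\xi). \tag{8}$$

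We apply (8) conditionally on the history before $\xi_t$ is drawn.

**Lemma 2.** *The potential satisfies*

$$\mathbb E\,\Psi_T(N_T)\ge\eta\,\mathbb E\sum_{t\le T}C(X_t,A_t)+\mathbb E\sum_{t\le T}(I_t^++I_t^-).$$

**Proof.** The $i$-th term of $\Psi_t$ is the minimum of finitely many smooth functions

$$\eta N(i)C(i,a)+2\sum_jg(j)\sqrt{N(i)N(j)\,m(i)/m(j)}.$$

Along the segment $N=N_{t-1}+se_{X_t}$, this minimum is absolutely continuous. Wherever it is differentiable, its derivative equals that of every function attaining the minimum. Summing over $i$, we obtain for almost every $s$

$$\frac d{ds}\Psi_t(N)=\eta\,C(X_t,a_t(X_t,N))+\sum_jr_t(X_t,j;N)+\sum_ib_t(i,X_t;N).$$

Integrate over $[0,\xi_t]$ and apply (8) to the cost. The sets $\mathcal G_t(i,a)$ decrease with $t$, so $\Psi_{t+1}\ge\Psi_t\ge0$. Summing over $t$ proves the lemma. ∎

Since $\Psi_T(N)$ is at most a constant times $|N|$, the variables $I_t^\pm$ are integrable. Put $\phi=1/(nT)$. For $t<T$, let

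$$G_t=G(X_{t+1}|X_t,A_t),\quad \hat r_t=\phi+r_t(X_t,X_{t+1};N_t),\quad \hat b_t=\phi+b_{t+1}(X_t,X_{t+1};N_t).$$

Their logarithms are integrable because $\mathbb E|\log N_t(i)|<\infty$. We first bound the outgoing rate.

**Lemma 3.** *We have*

$$\mathbb E\sum_{t\le T}I_t^+\ge T-2+\mathbb E\sum_{t<T}\log(\hat r_t/G_t).$$

**Proof.** By (8), $\mathbb EI_t^+=\mathbb E\sum_jr_t(X_t,j;N_t)$. For a positive vector $z$ and a pd $q$, the inequality $s\ge1+\log s$ gives

$$\sum_jz(j)\ge1+\sum_{j:\,q(j)>0}q(j)\log\frac{z(j)}{q(j)}.$$

Take $z=\phi+r_t(X_t,\cdot\,;N_t)$ and $q=G(\cdot|X_t,A_t)$. This yields $\mathbb EI_t^++1/T\ge1+\mathbb E\log(\hat r_t/G_t)$. Sum over $t<T$ and use $I_T^+\ge0$. ∎

The incoming rate depends on the decisions at states that the agent does not currently occupy, so it has no such one-step bound. We use it instead as the jump rate of a process that runs backward and erases the counters.

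**Lemma 4.** *We have*

$$\mathbb E\sum_{t\le T}I_t^-\ge T-2+\mathbb E\sum_{t<T}\log(\hat b_t/G_t)-n\log(1+T/n)-\log(n|\Omega|).$$

**Proof.** The path $\sigma=(N_0;X_1,\dots,X_T;\xi_1,\dots,\xi_T)$ determines the actions and the sequence $\omega=\omega(\sigma)$. With respect to Lebesgue and counting measure, its density is

$$\mu(\sigma)=e^{-|N_0|}\,x_1(X_1)\prod_{t\le T}e^{-\xi_t}\prod_{t<T}G_t .$$

Fix $\omega\in\Omega$. For any path with positive $N_0$ and $\xi_t$, compute $b_t$, $\hat b_t$ and $I_t^-$ from the sets in $\omega$, whether or not the path produces these sets. With $\lambda=1+T/n$, define

$$q_\omega(\sigma)=\frac{e^{-|N_T|/\lambda}}{n\lambda^n}\;e^{-\xi_1}\prod_{t=2}^T\hat b_{t-1}\,e^{-I_t^--\xi_t/T}.$$

We claim that $q_\omega$ has total mass at most one. Replace the variable $N_0$ by $N_T$. For fixed states and increments this is a translation, so its Jacobian is one. In the new variables $N_{t-1}=N_t-\xi_te_{X_t}$, and $N_t$ depends only on $N_T$ and on $(X_s,\xi_s)$ for $s>t$. The factor with index $t$ depends only on $N_t,X_t,\xi_t$ and $X_{t-1}$.

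Integrating over $\xi_1$ gives at most one. Next, for $t=2,\dots,T$ in this order, sum over $X_{t-1}$ and integrate over $\xi_t$. These two variables do not occur in the factors with larger index. Put

$$\beta(s)=\sum_i\big(\phi+b_t(i,X_t;N_t-se_{X_t})\big).$$

Since $n\phi=1/T$, the factor with index $t$ contributes at most

$$\int_0^{N_t(X_t)}\beta(s)\exp\Big(-\int_0^s\beta(s')\,ds'\Big)ds\le1 .$$

The remaining factor is a probability density in $(N_T,X_T)$. This proves the claim.

It follows that $Z=q_{\omega(\sigma)}(\sigma)/(|\Omega|\,\mu(\sigma))$ satisfies

$$\mathbb EZ\le\frac1{|\Omega|}\sum_{\omega\in\Omega}\int q_\omega\le1,$$

and hence $\mathbb E\log Z\le0$. Since $x_1(X_1)\le1$,

$$\log Z\ge|N_0|-\frac{|N_T|}\lambda-n\log\lambda-\log(n|\Omega|)+\sum_{t=2}^T\Big[\Big(1-\frac1T\Big)\xi_t-I_t^-+\log\frac{\hat b_{t-1}}{G_{t-1}}\Big].$$

Take expectations, and use $\mathbb E|N_0|=\mathbb E|N_T|/\lambda=n$, $(T-1)(1-1/T)\ge T-2$ and $I_1^-\ge0$. ∎

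By (7), the logarithms in Lemmas 3 and 4 nearly telescope when added. The error at time $t$ is

$$Y_t=\log\frac{\hat r_t\hat b_t}{G_t^2}-\log\frac{m(X_t)}{m(X_{t+1})}.$$

**Lemma 5.** *In the known case, $Y_t\ge0$. In the unknown case, with $\Lambda=\log(n^2T^2\rho)$,*

$$-\mathbb E\sum_{t<T}Y_t\le d\Lambda(1+\log_2T)+8d\ell(18+4\Lambda)(1+\log T).$$

**Proof.** The known case follows from (7). In the unknown case we always have $Y_t\ge2\log\phi-\log\rho=-\Lambda$.

Let time $t$ be the $k$-th use of $(i,a)=(X_t,A_t)$. There are at most $d(1+\log_2T)$ times at which $k$ is a power of two, and these account for the first term.

At any other time $\mathcal G_{t+1}=\mathcal G_t$. Write $g=g_t$, $q=G(\cdot|i,a)$ and $s^2=8\ell/k$, and let $J=\{j:q(j)>4s^2\}$. If $X_{t+1}=j\in J$, then (7) gives $Y_t\ge2\log(g(j)/q(j))$.

By Lemma 1, $q(j)\le4g(j)$ on $J$, and $g(j)\le9s^2$ outside $J$. For $j\in J$, the inequality $\log z\ge1-1/z$ gives

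$$q(j)\log\frac{g(j)}{q(j)}\ge g(j)-q(j)-\frac{(g(j)-q(j))^2}{g(j)}\ge g(j)-q(j)-9s^2 .$$

Since $g$ and $q$ both sum to one,

$$\sum_{j\in J}(g(j)-q(j))\ge-\sum_{j\notin J}g(j)\ge-9s^2|S(i,a)\setminus J|.$$

Therefore $\sum_{j\in J}q(j)\log(g(j)/q(j))\ge-9s^2|S(i,a)|$. Also, $X_{t+1}\notin J$ has probability at most $4s^2|S(i,a)|$. Conditionally on the history before $X_{t+1}$ is drawn, the mean of $Y_t$ is thus at least

$$-(18+4\Lambda)\,|S(i,a)|\,8\ell/k .$$

Summing over $k\le T$ and over all pairs gives the second term. ∎

We now bring in the hidden policy. With $y$ as in (3), put

$$F(i,j)=y(i)\bar P(i,j),\qquad f_i=\sqrt{N(i)/y(i)},\qquad D(N)=\sum_{i,j}F(i,j)(f_i-f_j)^2 .$$

Rescaling $y$ does not change $D$. By (3),

$$\sum_jF(i,j)f_i^2=N(i),\qquad\sum_iF(i,j)f_j^2\le(1+\varepsilon^2)N(j). \tag{9}$$

**Lemma 6.** *For every positive $N$,*

$$\Psi_T(N)\le\eta\,N\cdot\bar c+(2+7\varepsilon^2)|N|-\tfrac12D(N).$$

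**Proof.** Write $m(i)=y(i)e^{\zeta_i}$ and $f_i^\pm=f_ie^{\pm\zeta_i/2}$. The true rows belong to the sets $\mathcal G_T(i,a)$. Each minimum in $\Psi_T$ is therefore at most the $\bar Q$-average of the losses of the true rows, which gives

$$\Psi_T(N)-\eta N\cdot\bar c\le2\sum_{i,j}F(i,j)f_i^+f_j^-=\sum_{i,j}F(i,j)\big[(f_i^+)^2+(f_j^-)^2-(f_i^+-f_j^-)^2\big].$$

By (9), the first two squares contribute at most

$$\sum_iN(i)\big(e^{\zeta_i}+(1+\varepsilon^2)e^{-\zeta_i}\big)\le(2\cosh\varepsilon+e\varepsilon^2)|N|\le(2+4\varepsilon^2)|N| .$$

Since $(e^{\pm\zeta_i/2}-1)^2\le\varepsilon^2/2$, we also have

$$(f_i-f_j)^2\le2(f_i^+-f_j^-)^2+2\varepsilon^2(f_i^2+f_j^2).$$

Summing against $F$ and using (9) gives $\sum_{i,j}F(i,j)(f_i^+-f_j^-)^2\ge\frac12D(N)-3\varepsilon^2|N|$. ∎

The quantity $D$ measures how far the counters are from being stationary for $\bar P$.

**Lemma 7.** *For every positive $N$,*

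$$N\cdot\bar c-|N|\bar v\le\kappa\sqrt{|N|D(N)}+\kappa\varepsilon^2|N|.$$

*For an equilibrium reading, we also have $\big\|N-|N|x\big\|_1\le2\sqrt{|N|D(N)/\gamma}$.*

**Proof.** The entries of $N-N\bar P$ sum to zero, so

$$N\cdot\bar c-|N|\bar v=(N-N\bar P)\cdot h\le H\sum_j\big((N\bar P)(j)-N(j)\big)_+ .$$

By (9), the last sum is at most $\sum_{i,j}F(i,j)(f_i^2-f_j^2)_++\varepsilon^2|N|$. We have $(f_i^2-f_j^2)_+\le2f_i|f_i-f_j|$, so the Cauchy–Schwarz inequality bounds this by $2\sqrt{|N|D(N)}+\varepsilon^2|N|$. The first claim thus holds with $\kappa=2H$.

For an equilibrium reading, take $y=x$. Then Cauchy–Schwarz and (2) give

$$\big\|N-|N|x\big\|_1\le\sum_{i,j}x(i)x(j)|f_i-f_j|(f_i+f_j)\le\sqrt{D(N)/\gamma}\,\sqrt{4|N|}.$$

Because $\bar c\in[0,1]^n$, the number $(N-|N|x)\cdot\bar c$ is at most half of this. The first claim thus also holds with $\kappa=\gamma^{-1/2}$. ∎

The bounds on the potential combine into one inequality.

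**Proposition 1.** *For every $\eta\ge0$,*

$$\eta\,\mathbb E\Big[\sum_{t\le T}C(X_t,A_t)-N_T\cdot\bar c\Big]+\tfrac12\,\mathbb ED(N_T)\le B+7\varepsilon^2T. \tag{10}$$

**Proof.** The sum $\sum_{t<T}\log(m(X_t)/m(X_{t+1}))$ telescopes and is at least $-\log\rho$. Lemmas 2–4 therefore give

$$\mathbb E\Psi_T(N_T)\ge\eta\,\mathbb E\sum_{t\le T}C(X_t,A_t)+2T-4-n\log(1+T/n)-\log(n\rho|\Omega|)+\mathbb E\sum_{t<T}Y_t .$$

Compare this with Lemma 6. Using $\mathbb E|N_T|=T+n$ and $4+\log n\le4n$, the left side of (10) is at most

$$7\varepsilon^2T+n\log(1+T/n)+\log\rho+13n+\log|\Omega|-\mathbb E\sum_{t<T}Y_t .$$

In the known case the last two terms can be dropped. In the unknown case, Lemmas 1 and 5 and $n\le d$ give the stated $B$. ∎

It remains to deduce Theorem 1. In both cases $B\ge13n$. If $T<n$, both claims follow from $R_T\le T$ and $\|\nu_T-Tx\|_1\le2T$. So let $T\ge n$, in which case $\mathbb E|N_T|\le2T$.

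For (a), combine (10), Lemma 7 and the inequality $\eta\kappa\sqrt{|N|D}-D/2\le\eta^2\kappa^2|N|/2$. This gives

$$\eta\Big(\mathbb E\sum_{t\le T}C(X_t,A_t)-(T+n)\bar v\Big)\le B+7\varepsilon^2T+\eta^2\kappa^2T+2\eta\kappa\varepsilon^2T\le B+8\varepsilon^2T+2\eta^2\kappa^2T .$$

By Lemma 1, passing to the actual run changes the regret by at most one. Since $n\bar v+1\le2n$, part (a) follows.

For (b), let $B'=B+7\varepsilon^2T$. By (10), $\mathbb ED(N_T)\le2B'$. Lemma 7 and Cauchy–Schwarz then give

$$\mathbb E\big\|N_T-|N_T|x\big\|_1\le4\sqrt{TB'/\gamma}.$$

Each $N_T(i)-N_0(i)-\nu_T(i)$ is a sum of martingale differences with total variance $\mathbb E\nu_T(i)$. Hence $\mathbb E\|N_T-\nu_T\|_1\le n+\sqrt{nT}\le2\sqrt{nT}$. Moreover,

$$\|\nu_T-Tx\|_1\le\big\|N_T-|N_T|x\big\|_1+2\|N_T-\nu_T\|_1 .$$

Passing to the actual run adds at most two. Finally, $4\sqrt{nT}+2\le3\sqrt{TB'/\gamma}$ because $B'\ge13n$ and $\gamma\le2$. This completes the proof of Theorem 1. ∎

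## VI. A MATCHING EXAMPLE

This section proves Theorem 2. The example places copies of the two-state MDP of [3] on an expander, and uses the change-of-measure argument of [18].

For every $u$, the Margulis–Gabber–Galil graph is an 8-regular multigraph on $u^2=n/2$ vertices. Its random walk matrix $W$ is symmetric, and all eigenvalues other than the top one have modulus at most $5\sqrt2/8<8/9$ [19, Theorem 8.2].

The states are pairs $(\theta,z)$, with $\theta\in\{0,1\}$ and $z$ a vertex, and the cost is $1-\theta$. The coordinate $z$ moves according to $W$, independently of everything else. Each vertex has a hidden action $a^*(z)$. The coordinate $\theta$ changes value with probability $\gamma/2$, except when $\theta=0$ and the action differs from $a^*(z)$. In that case the probability is $\gamma/2-\Delta$, where

$$\Delta=\sqrt{\frac{\gamma np}{512\,T}} .$$

The hypotheses give $\Delta\le\gamma/128$ and $\Delta T\ge np/4\ge8$.

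The observed policy plays $a^*(z)$. Its transition matrix is the tensor product of $W$ with a symmetric matrix whose eigenvalues are $1$ and $1-\gamma$. Thus $x$ is uniform, the spectral gap is $\gamma$, and $\bar v=1/2$.

Let $U$ count the times $t\le T$ with $\theta_t=0$, and let $V$ count those among them with $A_t=a^*(z_t)$. Then $R_T=\mathbb EU-T/2$. Summing the expected increments of $\theta_t$ gives

$$\gamma R_T-\Delta\,\mathbb E(U-V)=\mathbb E(\theta_{T+1}-\theta_1)\ge-\tfrac12 . \tag{11}$$

This identity holds at every horizon. No policy therefore has average cost below $1/2$, and the observed policy is optimal.

Choose the actions $a^*(z)$ independently and uniformly. We show that the average of $\mathbb EV$ is at most $3T/8$. Condition on the whole path of $z$, and let $T_z$ be its number of visits to $z$ up to time $T$. Fix a vertex $z$ and the hidden actions at all other vertices.

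Let $U_a\le T_z$ count the uses of $a$ at $(0,z)$. Let $\mathbb P_a$ be the law of the run when $a^*(z)=a$, and let $\mathbb P_0$ be its law when every action at $(0,z)$ changes $\theta$ with probability $\gamma/2-\Delta$. By the chain rule,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=\mathbb E_0U_a\cdot\mathrm{kl}\big(\tfrac\gamma2-\Delta,\tfrac\gamma2\big)\le\frac{4\Delta^2}\gamma\,\mathbb E_0U_a .$$

Pinsker's inequality gives $\mathbb E_aU_a\le\mathbb E_0U_a+T_z\Delta\sqrt{2\,\mathbb E_0U_a/\gamma}$. Since $\sum_aU_a\le T_z$, concavity of the square root yields

$$\frac1p\sum_a\mathbb E_aU_a\le\frac{T_z}p+\Delta\sqrt{\frac2{\gamma p}}\;T_z^{3/2}. \tag{12}$$

The walk $z_t$ is stationary, so $\mathbb P(z_s=z_t)=\frac2n\operatorname{tr}W^{|t-s|}\le\frac2n+(8/9)^{|t-s|}$. Hence

$$\mathbb E\sum_zT_z^2\le\frac{2T^2}n+17T\le\frac{4T^2}n .$$

By Cauchy–Schwarz, $\mathbb E\sum_zT_z^{3/2}\le2T^{3/2}/\sqrt n$. Summing (12) over $z$ bounds the average of $\mathbb EV$ by

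$$\frac Tp+T\Delta\sqrt{\frac{8T}{\gamma np}}\le\frac T4+\frac T8 .$$

Let $\bar R$ be the regret averaged over $a^*$. The average of $\mathbb E(U-V)$ is then at least $\bar R+T/8$, and (11) gives

$$(\gamma-\Delta)\bar R\ge\frac{\Delta T}8-\frac12\ge\frac{\Delta T}{16}.$$

Therefore $\bar R\ge\Delta T/(16\gamma)\ge\frac1{400}\sqrt{npT/\gamma}$, and some member of the family has at least this regret. ∎

## VII. CONCLUSION

We have shown that an agent that sees the density of a swarm at neighboring states can match the swarm's performance without planning. It needs only randomized visit counters and a one-step comparison of actions, and it can learn the transition probabilities along the way. Connectivity enters through the spectral gap or the bias span of the observed policy alone. On networks of bounded degree, the regret in terms of the gap is optimal up to logarithms.

Several questions remain. We do not claim that the dependence on the degree, or on $H$, is optimal. The reading must be positive, so states that the swarm never visits are not covered, and we have not treated the constrained decision sets allowed in [2]. The exponential increments are essential to the proof, and it is open whether ordinary unit counts achieve the same rate.
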